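# Distilling a neural network into a decision tree is PSPACE-complete, even approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained model is often explained by replacing it with a shallow decision tree. Computing the optimal depth $D$ exactly is known to be PSPACE-complete, while a classical procedure in the polynomial hierarchy attains depth $D^2$. We settle the range in between. For every $\alpha<2$, distinguishing depth $d$ from depth $d^\alpha$ is PSPACE-complete, already for networks with two hidden layers. The exponent is optimal unless PSPACE collapses to the polynomial hierarchy.

We also show that the problem remains PSPACE-complete when the tree may make errors. Under the uniform distribution, this holds for telling near-perfect accuracy from near-chance accuracy. Under a distribution given by a sampler, it holds even with an arbitrary polynomial gap in the depth.

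## 1 Introduction

Extracting a decision tree from a trained model is a long-standing approach to interpretability [CS95, FH17, VS20]. The path taken by an input explains the prediction, and its length is the number of features that must be measured. The tree need not be written out, since a *splitting rule* can generate the relevant path on demand. One can therefore hope for algorithms that run in time polynomial in the size of the model, even when the tree is very large.

Testing whether a network is constant is coNP-hard, so exact extraction needs something like a SAT solver. This observation leaves two questions unanswered.

1. *How close to the optimal depth can a splitting rule get, if it may call a SAT solver or an exact counting oracle?*
2. *Does the problem become easier if the tree only has to agree with the model on most inputs?*

For the first question, only the endpoints were understood. Loff and Milovanov [LM25] proved that computing the optimal depth $D$ of a circuit exactly is PSPACE-complete. Repeatedly querying a smallest certificate gives depth $D^2$ and needs only a $\Sigma_2^p$ oracle. To our knowledge, it was open whether even a factor-2 approximation is possible in the polynomial hierarchy.

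### 1.1 Contributions

- **A sharp threshold for faithful distillation.** Improving the quadratic guarantee to any smaller exponent is PSPACE-hard (Section 3).
- **Hardness under the uniform distribution.** Estimating the best accuracy at a given depth is PSPACE-complete (Section 4).
- **Hardness under a data distribution.** No polynomial relaxation of the depth makes the problem easier (Section 5).

#### 1.1.1 Faithful distillation

> **Informal Theorem 1.1.** For every $\alpha<2$, it is PSPACE-complete to tell whether a network equals a tree of depth $d$, or whether every equivalent tree makes more than $d^\alpha$ queries on most inputs. For $\alpha\ge2$, the problem is in the polynomial hierarchy.

**Remark 1.2 (Splitting criteria).** A $\#\mathrm P$ oracle computes exact impurity gains, influences and Shapley values. Unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\#\mathrm P}$, no polynomial-time rule using such quantities guarantees depth $D^{2-\epsilon}$. Nor does it guarantee size $s^{(\log s)^{1-\epsilon}}$, where $s$ is the optimal size.

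#### 1.1.2 Distillation with errors

> **Informal Theorem 1.3.** It is PSPACE-complete to tell whether some depth-$d$ tree is 99% accurate, or every tree with at most $2^{d'}$ leaves is at most 51% accurate, in each of these settings:
> - the distribution is uniform and $d'=d$;
> - the distribution is given by a sampler and $d'$ is any fixed power of $d$.
>
> Under the uniform distribution, the problem remains NP-hard when $d'$ is any constant multiple of $d$.

**Remark 1.4 (Relation to learning).** These results concern time polynomial in the model and in $d$. They give no lower bound for learners allowed time $2^{O(d)}$.

### 1.2 Related work

**Hardness of tree extraction.** Vidal and Schiffer [VS20] proved that converting a tree ensemble into an optimal tree is NP-hard. The closest work on the exact problem is [LM25]. For a circuit and a sampler, Koch, Strassle and Tan [KST23] showed that distinguishing depth $d$ from depth $\Omega(d\log d)$ takes time $\exp(d^{\Omega(1)})$ under the randomized exponential time hypothesis. Their reduction and the later one in [KST24] start from problems in NP, so they do not constrain algorithms with a SAT oracle. Both use specially constructed distributions.

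**Algorithms and heuristics.** Blanc, Lange and Tan [BLT20] bounded the performance of particular greedy criteria. In [BLT22], they showed that a function close to a size-$s$ tree under the uniform distribution can be locally reconstructed as a tree of size $s^{O((\log s)^2/\epsilon^3)}$, in time $\mathrm{poly}(n,\log s,1/\epsilon)$ per input. Theorem 4.1 shows that this size cannot be made polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Techniques.** Several ingredients come from earlier work.

- The grid in Section 3 adapts the pointer functions of [GPW15, ABB+17], and its records are a form of cheat sheet [ABK16]. Letting the input describe a refutation that a bounded observer cannot rule out is an idea of Atserias and Müller [AM20].
- We store an interactive proof [Sha92, She92] in random memory, in the manner of Fiat and Shamir [FS86], and use its round-by-round soundness [CCH+19].
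- Section 4 uses a martingale argument in the style of [Dru12], and a connection between covering and function evaluation as in [AHKU17].
- Section 5 authenticates intermediate values, as is done for stateless tokens [GIS+10]. Oracle-based cryptography appears in hardness reductions in [HIR23, GK25].

### 1.3 Notation

The size of a tree is its number of leaves, and no path queries a variable twice. We write $D(f)$ for the minimum depth of a tree computing $f$. The error of a tree $T$ is $\Pr_x[T(x)\ne f(x)]$, with $x$ uniform unless stated otherwise. Logarithms are base two.

## 2 Setup

### 2.1 Networks, samplers and splitting rules

A *network* is a ReLU network with integer weights that maps $\{0,1\}^n$ to $\{0,1\}$. Any Boolean circuit can be converted into one, gate by gate. A *sampler* is a Boolean circuit fed with uniform bits. A *splitting rule* takes a network and the queries and answers so far, and returns the next variable or a label.

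All of our reductions are deterministic, polynomial-time and many-one. All of our promise problems are in PSPACE, because the minimum error of a depth-$d$ tree can be computed by depth-first recursion over restrictions. We therefore only prove hardness.

### 2.2 A game against a random opponent

We reduce from deciding the truth of a quantified Boolean formula $\Psi$. Consider a game with $q$ rounds. In round $t$, the player chooses a bit $a_t$ and receives a uniform challenge $c_t\in\{0,1\}^q$. A circuit $V$ then accepts or rejects the transcript.

> **Lemma 2.1 (Interactive proof for PSPACE).** From $\Psi$ one can compute in polynomial time a power of two $q\ge|\Psi|$ and a NAND circuit $V$ of size $q^{O(1)}$ with these properties.
> - If $\Psi$ is true, some strategy makes $V$ accept for all challenges.
> - If $\Psi$ is false, there is a set of *doomed* transcripts that contains the empty transcript. Every complete doomed transcript is rejected. If $\tau$ is doomed and incomplete, then for each $a$ the transcript $(\tau,a,c)$ is doomed except with probability $\eta=q2^{-\sqrt q}$ over $c$.

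This is a standard form of $\mathrm{IP}=\mathrm{PSPACE}$; see Appendix A.1. By padding $\Psi$, we assume throughout that $q$ is sufficiently large.

### 2.3 Storing the game in random memory

Take $B$ *sites*, where $B$ is a power of two, and call one of them the root. For every site $u$ and bit $a$ there is a *link* $(u,a)$. It consists of an endpoint site and a challenge in $\{0,1\}^q$.

A string $w\in\{0,1\}^{\le q}$ specifies a walk along links from the root. Let $u(w)$ be its last site, and let $\tau(w)$ be the transcript of its moves and challenges.

A set of inspected links is *clean* if:

1. their endpoints are distinct and differ from the root; and
2. $\tau(w)$ is doomed whenever all links along $w$ have been inspected.

By condition 1, distinct fully inspected walks end at distinct sites, since a walk can be traced backward from its last site.

> **Lemma 2.2 (Exploration).** Suppose that $\Psi$ is false and the links are independent and uniform. If an algorithm adaptively inspects at most $K$ links, they are clean except with probability $2K^2/B+K\eta$.

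*Proof.* Call an inspection *fresh* if its endpoint differs from the root, from all earlier endpoints, and from the starting sites of this and all earlier inspected links. At most $2K$ sites are excluded. So all inspections are fresh except with probability $2K^2/B$, and then condition 1 holds.

While inspections are fresh, inspecting $(u,a)$ creates at most one new fully inspected walk. This is $wa$, where $w$ is the unique fully inspected walk to $u$, if one exists. The transcript $\tau(w)$ is fixed before the new challenge is seen. Hence each step creates the first non-doomed transcript with probability at most $\eta$. ∎

## 3 Faithful distillation: a threshold at exponent two

> **Theorem 3.1.** Fix $1\le\alpha<2$. Given a network $f$ with two hidden layers and an integer $d$, it is PSPACE-complete to distinguish:
> - **Yes:** $D(f)\le d$.
> - **No:** every tree with error at most $2^{-d}$ makes more than $d^\alpha$ queries on at least $2/3$ of the inputs.

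Classical inequalities show that the range of $\alpha$ is best possible, unless $\mathrm{PSPACE}=\Pi_3^p$.

> **Proposition 3.2.** The same problem is in $\Pi_3^p$ for $\alpha\ge2$, and in coNP for $\alpha\ge3$.

*Proof.* Certificate complexity and block sensitivity satisfy $C(f)\le D(f)\le C(f)^2$ and $\mathrm{bs}(f)\le D(f)\le\mathrm{bs}(f)^3$; see [BW02].

For $\alpha\ge2$, it suffices to test whether $C(f)\le d$. This says that for every $x$ there is a set of at most $d$ coordinates such that every $y$ agreeing with $x$ there has $f(y)=f(x)$.

For $\alpha\ge3$, it suffices to test whether $\mathrm{bs}(f)\le d$. A violation is witnessed by an input and $d+1$ disjoint sensitive blocks. ∎

> **Corollary 3.3.** Fix $1\le\alpha<2$. Suppose that a polynomial-time splitting rule with oracle $O$ always builds a tree computing $f$ whose average depth is at most $D(f)^\alpha$. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^O$.

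*Proof.* Apply Theorem 3.1 with $\alpha'\in(\alpha,2)$ and follow the rule on a uniform input. In the Yes case, Markov's inequality shows that the path is longer than $d^{\alpha'}$ with probability at most $d^{\alpha-\alpha'}\le1/3$. In the No case, this probability is at least $2/3$. ∎

**Significance of this result.** Average depth equals the entropy of the leaf reached, so it is at most the logarithm of the size. The corollary therefore also covers rules that guarantee size $2^{D(f)^\alpha}$. Since the optimal size is at most $2^{D(f)}$, Remark 1.2 follows.

### 3.1 Proof of Theorem 3.1

The function will ask whether a grid of about $r^2$ cells contains a *valid* cell. One cell can be checked in about $r$ queries, and two candidates can be compared in $O(\log r)$ queries. A valid cell must leave its name somewhere along every winning play of the game. A tree that knows a winning strategy thus obtains a short list of candidates. We show that when there is no such strategy, about $r^2$ queries are needed.

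**Shared memory.** Let $r=q^b$, for an integer constant $b$ chosen later, and set
$$K=r^2/128,\qquad B=r^5.$$
The first part of the input consists of the following fields.

- A grid with $r$ columns and $qr$ rows. Each *cell* has $\log r$ bits, and it is *marked* if they are all zero.
- The links of Section 2.3, on $B$ sites.
- At each site, $r$ *mailboxes*, each holding the name of a cell.

**Witnesses.** A *witness* for a cell $h$ lists the following information about the memory.

- **(W1)** The contents of the column of $h$, in which $h$ must be the only marked cell.
- **(W2)** For every other column, two distinct rows whose cells are marked.
- **(W3)** A sequence of $r$ entries. Each gives a string $w\in\{0,1\}^{\le q}$, the values of the links along $w$, and one of two justifications:
  - the index of a mailbox at $u(w)$ that contains $h$; or
  - the word "reject", allowed only if $|w|=q$ and $V$ rejects $\tau(w)$.

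Ignoring consecutive repetitions, the strings in (W3) must be the leaves of a full binary tree, from left to right. In particular, every string in $\{0,1\}^q$ has a prefix on the list. This condition is easy to check, since it says that the corresponding dyadic intervals tile $[0,1)$ in order.

Let $A_h$ be a circuit that takes a purported witness and checks its internal conditions, without access to the memory. It also outputs everything the witness says about the memory, as assertions of the form "memory bit $i$ equals $\beta$". Unused assertion slots repeat an earlier assertion. Since $\log r\le q$, the number of wires of $A_h$ is at most
$$W=rq^{c},$$
where $c$ is an absolute constant that does not depend on $b$.

**The function.** The rest of the input consists of one *record* for each cell $h$, with one bit for every wire of $A_h$. The cell $h$ is *valid* if its record is an accepting computation of $A_h$ and all of its assertions are true. Define $f=1$ if some cell is valid, and set $d=3W$.

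At most one cell is valid. Indeed, by (W1) and (W2), it must be the only mark in the only column that has exactly one mark.

Validity of $h$ is expressed by a polynomial-size CNF. There are clauses for the gates of $A_h$ and for acceptance. For each assertion slot, address $i$ and bit $\beta$, one more clause says that if the slot holds $(i,\beta)$, then memory bit $i$ equals $\beta$.

This gives a network with two hidden layers. The first computes the violation $\mathrm{ReLU}(1-\sum\text{literals})$ of each clause. The second computes $\mathrm{ReLU}(1-\sum\text{violations})$ for each cell. The sum of the second-layer units is $f$.

**If $\Psi$ is true.** The tree works in three phases.

*Phase 1: collect candidates.* Follow the links according to a winning strategy, and read every mailbox at each site visited. Let $w^*\in\{0,1\}^q$ be the resulting walk. If $h$ is valid, its witness lists a prefix of $w^*$. That entry cannot say "reject", because $V$ accepts $\tau(w^*)$. Hence $h$ is among the at most $(q+1)r$ names read.

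*Phase 2: eliminate candidates.* While two distinct candidates $h,h'$ remain, discard one as follows.

- If they share a column, read the cell $h$. Discard $h'$ if $h$ is marked, and discard $h$ otherwise.
- If they do not, read the two rows that the record of $h$ lists for the column of $h'$, and read those cells. Discard $h'$ if they are distinct and both marked, and discard $h$ otherwise.

In every case, the discarded cell is invalid. Each comparison uses $O(\log r)$ queries.

*Phase 3: verify.* Read the record of the survivor and the memory bits it asserts. Output whether it is valid.

The first two phases use $O(q^2r)$ queries, which is at most $W$ if we take $c\ge3$. The third uses at most $2W$. Thus $D(f)\le d$.

**If $\Psi$ is false.** Let $T$ have error at most $2^{-d}$. Run it on a uniform input for at most $K$ queries. On each query, reveal the whole cell, link, mailbox or record containing the queried bit. Call the result the *view*. Given the view, the unrevealed fields are independent and uniform.

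The view is *good* if:

- **(a)** its links are clean;
- **(b)** it contains fewer than $r/2$ marked cells; and
- **(c)** every column has at least two cells that are marked or unrevealed.

Condition (a) fails with probability $o(1)$ by Lemma 2.2. The expected number of revealed marks is at most $K/r=r/128$, so (b) fails with probability at most $1/64$.

A column with fewer than two marks has no mark in one of its halves. The probability that such a column exists is at most $2re^{-q/2}=o(1)$. This bounds the probability that (c) fails. It also shows that $\Pr[f=1]=o(1)$.

> **Claim 3.4.** Conditioned on any good view, $f=1$ with probability at least $2^{-2W}$.

*Proof.* By (b), the columns without a revealed mark contain more than $qr^2/2>K$ cells. Choose such a cell $h$ for which neither the cell nor its record is revealed.

Call a site *exhausted* if all of its mailboxes are revealed. There are at most $K/r$ such sites. Fix a site $u^*$ that is not exhausted, and complete the memory as follows.

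- Mark $h$, and leave the other cells of its column unmarked.
- Mark every unrevealed cell in the other columns.
- Write $h$ in every unrevealed mailbox.
- Direct every unrevealed link to $u^*$, with an arbitrary challenge.

Now (W1) holds, and (W2) can be met because of (c).

For (W3), let $I$ consist of the strings $w$ with $|w|<q$ whose walks use only revealed links and visit only exhausted sites. The set $I$ is closed under prefixes. By (a), its walks end at distinct sites, so $|I|\le K/r$. The full binary tree with internal nodes $I$ has $|I|+1\le r$ leaves. (If $I$ is empty, its only leaf is the empty string.)

We justify each leaf $w$. If $u(w)$ is not exhausted, one of its mailboxes contains $h$. If $u(w)$ is exhausted, then $u(w)\ne u^*$, so the last link of $w$, if any, is revealed. All proper prefixes of $w$ lie in $I$, so the whole walk uses revealed links and exhausted sites. Since $w\notin I$, we must have $|w|=q$. By (a), $\tau(w)$ is doomed, and $V$ rejects it.

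The completed memory therefore has a witness for $h$, and its assertions are consistent with the view. To make $h$ valid, it suffices that its record and the asserted memory bits take the prescribed values. This constrains at most $2W$ unrevealed bits. ∎

Let $p$ be the probability that the view is good and $T$ outputs 0 within $K$ queries. The claim gives $p\,2^{-2W}\le2^{-3W}$, so $p=o(1)$. Also $\Pr[T=1]\le\Pr[f=1]+2^{-d}=o(1)$. Hence
$$\Pr[T\text{ halts within }K\text{ queries}]\le 1/64+o(1)\le1/3.$$

Finally, choose $b$ with $b(2-\alpha)>c\alpha$. Then $d^\alpha=(3rq^c)^\alpha\le K$ for large $q$. ∎

## 4 Distillation with errors under the uniform distributionThe function in Section 3 is nearly constant, so that construction says nothing about constant error. We need a different reduction.

> **Theorem 4.1.** Fix $0<\epsilon<1/4$ and $A\ge1$. Given a network $f$ and an integer $d$, consider distinguishing:
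> - **Yes:** some tree of depth at most $d$ has error at most $\epsilon$.
> - **No:** every tree of size at most $2^{Ad}$ has error at least $1/2-\epsilon$.
>
> This problem is PSPACE-complete for $A=1$, and NP-hard for every $A$.

**Significance of this result.** Suppose that the guarantee of [BLT22] held with size $s^A$ and error $O(\mathrm{opt})+\epsilon$, where $\mathrm{opt}$ is the least error of a size-$s$ tree. Taking $s=2^d$ and estimating the error of the reconstructed tree would solve this problem for small $\epsilon$. This would put NP in BPP.

For a possibly vector-valued function $g$, let $\Delta(g)$ be the minimum average depth of a tree that computes $g$ exactly. The next lemma converts small differences in $\Delta$ into large differences in error. Its proof is in Appendix A.2.

> **Lemma 4.2 (Amplification).** Let $g:\{0,1\}^n\to\{0,1\}$ have degree at most $e$ over $\mathbb F_2$, and let $\gamma,\epsilon\in(0,1]$. There is an efficiently computable $m=\mathrm{poly}(n,2^e,1/\gamma,1/\epsilon)$ such that the XOR of $m$ disjoint copies of $g$ satisfies:
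> 1. some tree of depth at most $m(\Delta(g)+\gamma)$ has error at most $\epsilon$;
> 2. every tree of size at most $2^{m(\Delta(g)-\gamma)}$ has error at least $1/2-\epsilon$.

### 4.1 Warm-up: NP-hardness for every constant factor

For every constant $A'$, there is a $w$ for which it is NP-hard to distinguish $w$-uniform hypergraphs with a vertex cover of size $\kappa$ from those needing at least $A'\kappa$ vertices [DGKR05]. Take $A'=4A+1$, and assume that the edges are distinct.

Give each of the $N$ vertices a block of $L=O(\log N)$ bits, where $2^L\ge NL$. Let $g$ be the XOR, over all edges, of the AND of the $wL$ bits belonging to that edge. Its degree is $O(\log N)$.

Given a cover of size $\kappa$, read each of its blocks until a zero appears. If every one contains a zero, then $g=0$. Otherwise, read all the variables. This gives
$$\Delta(g)\le2\kappa+\kappa2^{-L}NL\le3\kappa.$$

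Conversely, if a restriction touches no vertex of some edge, that edge's degree-$wL$ monomial survives, and $g$ is not constant. So every path of an exact tree touches a cover, and $\Delta(g)\ge A'\kappa$ in the No case.

Apply Lemma 4.2 with $\gamma=1$ and set $d=4m\kappa$. ∎

### 4.2 Proof of PSPACE-hardness

Convert the game of Lemma 2.1 into a game on a 3-CNF $\phi$, by having the player finish with the values of all gates of $V$. Insert dummy variables so that, in each round $t=1,\ldots,N$, the player chooses a bit $y_t$ and then receives one fair coin $c_t$. If $\Psi$ is true, some strategy always satisfies $\phi$. Otherwise, every strategy does so with probability at most $q\eta=o(1)$.

Let $M$ be the number of clauses. Choose the least $L$ with $2^L\ge12NML$, and put $J=4^L$.

**The construction.** We first define a vector-valued function $G$. A tree will make the move $y_t$ by choosing which half of an AND to read first. The inputs are:

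- an $L$-bit block for each literal $y_t$ and $\neg y_t$;
- two bits $c_{t,0},c_{t,1}$ for each $t$;
- two indices $j_0,j_1\in\{1,\ldots,J\}$, each encoded in $2L$ bits.

Let $o_t$ be the AND of the $2L$ block bits of round $t$, and define
$$s_t=o_1\oplus\cdots\oplus o_t,\qquad c_t=c_{t,s_t},\qquad j=j_{s_N}.$$
For a player's literal $\ell$, let $F_\ell$ be the AND of its block. For a coin literal $\ell$, let $F_\ell$ indicate that it is false.

The outputs of $G$ are all $o_t$, all $c_t$, the bits of $j$, and one final bit. The final bit is the AND of $F_\ell$ over the literals of clause $j$ if $j\le M$, and is zero otherwise.

Every output has degree $O(L)$ over $\mathbb F_2$. For the final bit, this follows by expanding over the values of $s_N$ and of the selected index.

Every exact tree for $G$ must read each round's block bits until it finds a zero or exhausts them. It must also read the selected coins and the selected index. Whatever the order, the expected number of these queries is
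$$\Delta_0=N(3-2^{1-2L})+2L.$$
Call every other query *wasted*.

> **Claim 4.3.** If $\Psi$ is true, then $\Delta(G)\le\Delta_0+1/(4J)$. If $\Psi$ is false, then $\Delta(G)\ge\Delta_0+1/(2J)$.

*Proof.* Suppose that $\Psi$ is true. Process the rounds in order. In each, evaluate $o_t$ starting with the block of the literal chosen by the winning strategy, and then read $c_t$. Finally, read $j$.

Unless a chosen block is all ones, every clause now has a literal whose $F_\ell$ is known to be zero. If a chosen block is all ones and $j\le M$, at most $3L$ more queries determine the final bit. The expected waste is at most
$$N2^{-L}\cdot\frac MJ\cdot3L\le\frac1{4J}.$$

Now suppose that $\Psi$ is false, and fix an exact tree. Round $t$ is *resolved* once $o_t$ is determined. A query is *early* if it reads $c_{t,\sigma}$ before rounds $1,\ldots,t$ are all resolved, or reads part of $j_\sigma$ before all rounds are resolved.

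At the first early query, the relevant selector is an XOR of conditionally independent bits. At least one of them takes each value with probability at least $4^{-L}$. So the query is wasted with conditional probability at least $1/J$.

Next, let $y_t$ make true the literal in whose block the first zero of round $t$ is found. If there is no zero, set $y_t=0$. Until an early query occurs, this is a legal randomized strategy. A player can simulate the tree, play $y_t$ once rounds $1,\ldots,t$ are resolved, and store the coin it receives in $c_{t,s_t}$. Hence the probability that there is no early query and $\phi$ is satisfied is $o(1)$.

Some block is all ones with probability at most $2N2^{-L}\le1/6$.

In the remaining case, no query is early, no block is all ones, and some clause is violated. This event and the violated clause do not depend on $j_0,j_1$. So $j$ selects a violated clause with conditional probability at least $1/J$. Every clause contains a gate variable, which belongs to the player, so the final bit is then zero. The coin literals of the clause have $F_\ell=1$, so the tree must find a zero in the block of one of its false player literals. That zero is not the first one found in its round, so the query is wasted.

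The expected waste is therefore at least $(5/6-o(1))/J\ge1/(2J)$. ∎

**Reducing to one output.** Suppose that $G$ has $p$ input bits and $k$ output bits. For each $i\le k$ and $\beta\in\{0,1\}$, let $Z_{i,\beta}$ be the parity of $p$ new variables. Define
$$g=\bigoplus_{i=1}^k Z_{i,G_i(x)}.$$
Its degree is $O(L)$. We claim that $\Delta(g)=\Delta(G)+kp$.

The upper bound is immediate. For the lower bound, consider a leaf of an exact tree for $g$. If $G_i$ can equal $\beta$ on this leaf, all variables of $Z_{i,\beta}$ must have been read. So the path contains at least $kp$ new variables, and at least $p$ more if $G$ is not constant on the leaf. These additional queries pay for reading the rest of $x$. Treating the new variables as internal randomness gives an exact algorithm for $G$ whose expected cost is at most $\Delta(g)-kp$.

Apply Lemma 4.2 with $\gamma=1/(8J)$, and set
$$d=\left\lfloor m\left(\Delta_0+kp+\frac{3}{8J}\right)\right\rfloor.$$
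The reduction runs in polynomial time because $L=O(\log q)$. Claim 4.3 gives the two cases of Theorem 4.1. ∎

## 5 Distillation with errors under a data distribution

In both previous settings, a polynomial relaxation of the depth lowers the complexity, by Proposition 3.2 and [BLT22]. This is no longer true for general samplable distributions.

> **Theorem 5.1.** Fix any $\alpha\ge1$. Given a 2-DNF $f$, a sampler for a distribution $\mathcal D$, and an integer $d\ge3$, it is PSPACE-complete to distinguish:
> - **Yes:** some tree of depth at most $d$ has error zero under $\mathcal D$.
> - **No:** every tree of size at most $2^{d^\alpha}$ has error at least $1/2-d^{-\alpha}$ under $\mathcal D$.

### 5.1 Proof of Theorem 5.1

Each example will contain a fresh copy of the game, together with tables that release the label to anyone who proves a win. Set $K=q^b$ and $B=K^4$, for an integer constant $b$ chosen later.

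**Facts and rules.** There are three kinds of fact.

- $\mathrm{At}(u,t,v)$ says that the walk ending at site $u$ is at site $v$ after $t$ rounds.
- $\mathrm{Val}(u,i,\beta)$ says that wire $i$ of $V$ has value $\beta$ on that walk.
- $\mathrm{Void}$ is a fact that no rule derives.

The rules are all instances of the following.

1. With no premises, derive $\mathrm{At}(u,q,u)$.
2. From $\mathrm{At}(u,t,v')$, derive $\mathrm{At}(u,t-1,v)$, provided that the link $(v,a)$ ends at $v'$.
3. From $\mathrm{At}(u,t,v')$, derive $\mathrm{Val}(u,i,\beta)$ for an input wire $i$ of round $t$. The condition is that the link $(v,a)$ ends at $v'$, and that its move and challenge give this wire the value $\beta$.
4. From $\mathrm{Val}$ facts with the same $u$ for the two inputs of a gate, derive the corresponding fact for its output.
5. From $\mathrm{At}(u,0,\mathrm{root})$ and $\mathrm{Val}(u,\mathrm{output},1)$, release the label.
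6. From $\mathrm{Void}$, release the label.

Each rule has at most two premises, and its side condition involves at most one link.

**The distribution.** Independently sample a uniform label $y$, uniform links, and a uniform $(\log B)$-bit *tag* for every fact.

The features are the bits of the links and of one table for each rule. The table is indexed by a proposed tag for each premise. If the proposed tags are correct and the side condition holds, the entry contains the tag of the conclusion, or $y$ for a release rule. Otherwise it is zero.

There are polynomially many features, and they can be sampled in polynomial time. The label is always the OR of the entries in the table of rule 6.

**If $\Psi$ is true.** Follow a winning strategy to a site $u$. Obtain tags by applying rules 1–3 backward along the walk. Evaluate $V$ with rule 4, and read $y$ with rule 5. Since $\log B\le q$, this takes at most $q^{c'}$ queries, for a constant $c'$ that does not depend on $b$.

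**If $\Psi$ is false.** Consider a tree of depth $K$, and fix $y=1$. Reveal the whole link or table entry on each query. Count the link in a queried rule's side condition as inspected. For fixed tags, Lemma 2.2 shows that the inspected links are clean except with probability $2K^2/B+K\eta$.

Call a query a *guess* if it supplies the correct tag for a premise that no earlier query has derived. To bound guesses, fix the links and consider a modified experiment in which an entry is zero unless its premises have already been derived. There, the tag of an underived fact is uniform given the history. So a guess occurs with probability at most $2K/B$. The two experiments agree until the first guess, so the same bound holds in the original one.

Suppose that the links are clean and there is no guess. Rule 6 cannot fire. Each site is the endpoint of at most one inspected link. By downward induction on $t$, for each $u$ and $t$ at most one fact $\mathrm{At}(u,t,v)$ is derived.

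If $\mathrm{At}(u,0,\mathrm{root})$ is derived, these facts trace a fully inspected walk of length $q$ from the root. Every derived $\mathrm{Val}$ fact for $u$ agrees with the evaluation of $V$ on that walk. Its transcript is doomed, so $\mathrm{Val}(u,\mathrm{output},1)$ is not derived. Thus rule 5 cannot fire either.

When no release rule fires, the run is identical for $y=0$ and $y=1$. The tree is therefore correct with probability at most
$$\frac12+\frac12\left(\frac{2K^2+2K}{B}+K\eta\right)\le\frac12+\frac1{2K}.\tag{5.1}$$

**From depth to size.** We use the parity substitution from [KST23, KST24]. Replace each feature by a uniformly random pair of bits whose XOR is that feature. The label becomes an OR of XORs of pairs, which is a 2-DNF $f$. In the Yes case, depth $d=2q^{c'}$ suffices.

A fixed path that touches more than $K$ pairs is followed with probability at most $2^{-K}$. So a tree of size at most $2^{K/2}$ touches more than $K$ pairs with probability at most $2^{-K/2}$. Cut it off before it does so, and condition on the first bit of every pair. The result is a depth-$K$ tree on the original features.

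By (5.1), the error in the No case is at least $1/2-1/(2K)-2^{-K/2}\ge1/2-1/K$. Choosing $b$ so that $K\ge2d^\alpha$ completes the proof. ∎

## 6 Extensions and future directions

**The uniform distribution.** Theorem 4.1 gives PSPACE-hardness only without a constant-factor gap, and NP-hardness for every constant factor. A cubic relaxation is tractable [BLT22]. Is a gap of $d$ versus $d^{1+\delta}$ hard for some $\delta>0$?

**Simpler source models.** Theorem 3.1 uses two hidden layers. It would be interesting to find the corresponding threshold for one hidden layer and for random forests.

**Exponents between two and three.** For $2\le\alpha<3$, we do not know where the problem of Theorem 3.1 lies within the polynomial hierarchy. A bound $D(f)=O(\mathrm{bs}(f)^2)$ would place it in coNP for every $\alpha>2$.

## A Deferred technical proofs

### A.1 Proof of Lemma 2.1

Shen's arithmetization [She92] gives integer polynomials $P_0,\ldots,P_S$, of degree at most $\Lambda$ in each variable, where $S,\Lambda\le\mathrm{poly}(|\Psi|)$. The polynomial $P_0$ is the constant truth value of $\Psi$, and $P_S$ can be evaluated efficiently. For each $t$ there is a known coordinate $i$ such that $P_{t-1}(\rho)$ is a known one of
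$$v_0v_1,\qquad 1-(1-v_0)(1-v_1),\qquad (1-\rho_i)v_0+\rho_iv_1,$$
where $v_\beta$ is $P_t$ evaluated at $\rho$ with coordinate $i$ replaced by $\beta$.

Choose a power of two $k\ge\max\{|\Psi|,S(\Lambda+1)\}$ of polynomial size, and work over $\mathbb F_{2^k}$. The verifier maintains a claim $P_{t-1}(\rho)=v$, starting from $P_0(0)=1$.

In phase $t$, the player sends a univariate polynomial $p$ of degree at most $\Lambda$. It is meant to be $P_t$ with coordinate $i$ free and the other coordinates fixed to $\rho$. The verifier checks that $p(0)$ and $p(1)$ combine to give $v$. It then draws a uniform field element $c$, sets $\rho_i=c$, and continues with the claim $P_t(\rho)=p(c)$. The last claim is checked directly.

If $\Psi$ is true, the honest player always passes. Otherwise, call a transcript doomed if a check has failed or the current claim is false. If a false claim passes the check, then $p$ differs from the honest polynomial. The next claim is therefore true with probability at most $\Lambda/2^k$.

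Finally, put $q=k^2$ and send each polynomial one bit per round. Take $c$ from the challenge following its last bit, and ignore the other challenges. This uses at most $S(\Lambda+1)k\le q$ rounds, and $\Lambda/2^k\le q2^{-\sqrt q}$. ∎

### A.2 Proof of Lemma 4.2

Write $\Delta=\Delta(g)$, and let $f$ be the XOR of the $m$ copies. We may assume that $e\ge1$.

For part 1, run an optimal tree on each copy, and stop if the total cost would exceed $m(\Delta+\gamma)$. By Chebyshev's inequality, this happens with probability at most $n^2/(m\gamma^2)$.

For part 2, let $T$ have size at most $2^{m(\Delta-\gamma)}$. Extend it to a tree $T'$ by reading in full every copy on which $g$ is not yet constant. Let $\rho_i$ be the current restriction of copy $i$ during a run of $T'$, and consider
$$Y=(\text{number of queries so far})+\sum_{i=1}^m\Delta(g|_{\rho_i}).$$
By optimality of $\Delta$, one query decreases the sum by at most 1 in expectation. Thus $Y$ is a submartingale. It starts at $m\Delta$, ends at the cost of $T'$, and has at most $mn$ increments, each of magnitude at most $n+1$. Azuma's inequality gives
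$$\Pr[\mathrm{cost}(T')\le m(\Delta-\gamma/3)]\le\exp\left(-\frac{m\gamma^2}{18n(n+1)^2}\right).\tag{A.1}$$
A union bound over the leaves of $T$ gives
$$\Pr[\mathrm{cost}(T)>m(\Delta-2\gamma/3)]\le2^{-m\gamma/3}.\tag{A.2}$$

Outside these two events, at least $m\gamma/(3n)$ copies are nonconstant at the leaf of $T$. A nonconstant function of degree at most $e$ over $\mathbb F_2$ takes each value with probability at least $2^{-e}$. The copies are independent given the leaf, so every such leaf satisfies
$$\left|\mathbb E[(-1)^f\mid\text{leaf}]\right|\le(1-2^{1-e})^{m\gamma/(3n)}.\tag{A.3}$$

The correlation of $T$ with $f$ is at most the sum of the bounds (A.1)–(A.3). A sufficiently large $m=\mathrm{poly}(n,2^e,1/\gamma,1/\epsilon)$ makes this sum at most $2\epsilon$, and makes the error in part 1 at most $\epsilon$. ∎
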